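# Technical Report: The Price of Adaptive Control from Rewards Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical adaptive laws measure an error vector and know how the input acts on it. Their total squared control error obeys a bound that depends neither on the horizon nor on the number of parameters. This paper determines how much of that guarantee survives when a linearizing controller is learned from a scalar reward, with no model of the decoupling matrix. For $d$ linear parameters and $T$ steps, the minimax total error is $(1+o(1))\ln N/\ln\ln N$ times the classical bound, where $N$ is of order $\min(d,T)$. The leading constant does not depend on the number of inputs or on the size of the gain uncertainty. It is attained by a polynomial-time actor-critic law that needs no persistence of excitation. For general function approximators, we convert any supervised law with finite $\ell_2$ gain into a reward-driven law at the price of a factor $O(\ln T/\ln\ln\ln T)$, and we show that this factor is also optimal.

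## I. Introduction

Much of adaptive control rests on one inequality. If the ideal input is linear in an unknown parameter $\theta^*$, the normalized gradient law commits a total squared error of at most $|\theta^*|^2$. The bound holds for every sequence of regressors, over an infinite horizon and in any dimension. This is why tracking can be proved without persistence of excitation, and why large bases of functions can be used.

However, the gradient law must know how the input affects the error. For a linearizable plant this information is held in the decoupling matrix, and estimates of that matrix can become singular. Westenbroek et al. [1] avoid the difficulty by perturbing the input at random and learning from a scalar reward. Their aim is to make general function approximators usable in adaptive control. Their theorem assumes persistent excitation and bounded trajectories, and gives concentration in a neighborhood of zero. It leaves open what is lost by using the reward in place of the model.

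This paper answers that question. We assume only that the reward reveals the distance from the applied input to the ideal input up to a bounded factor, which may change arbitrarily at every step. Specifically, we prove the following.

1. With $d$ linear parameters, an actor-critic law has expected total error $(1+o(1))\ln d/\ln\ln d$ over an infinite horizon, probing included. It also has finite $\ell_2$ gain from disturbances (Theorem 1).
2. No law does better, even in the leading constant. In particular, the classical guarantee for infinite-dimensional kernel classes cannot be recovered from rewards (Theorem 2).
3. For an arbitrary class of controllers that can be learned robustly with supervision, rewards lose at most a factor $O(\ln T/\ln\ln\ln T)$ over $T$ steps. Linear feedback with a dead band loses that much (Theorems 3 and 4).

Like the classical inequality, these results concern the worst case over regressor sequences. We also derive a tracking guarantee for the sampled plants of [1] and discuss their double pendulum. The proofs are collected in the Appendix.

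### A. Related Work

The classical inequality underlies the convergence proof of Goodwin, Ramadge and Caines [2], and its worst-case forms appear in [3], [4]. Adaptive laws with little or no dependence on dimension have been built from kernels [5] and mirror descent [6]. These laws use gradient information. Unknown control directions have been treated with Nussbaum gains [7], switching [8] and high-frequency dither [9], [10]. Those works establish stability or tracking and do not determine an optimal cost.

When only the loss is observed, Vemula, Sun and Bagnell [11] show that exploring in the input space gives regret $O(T^{3/4})$ for linear regression, independently of $d$. Second-order methods give regret of order $d^{5/2}\sqrt T$ for bandit regression [12], and the rate $d^{3/2}\sqrt T$ has recently been reached for general convex losses [13]. These bounds do not assume a perfect controller in the class, but they grow polynomially in $T$. The closest analogue of our question is the price of bandit feedback in classification with finitely many labels [14], [15]. That price is independent of the horizon. With real inputs, errors of different sizes interact, and we show that it is not.

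We borrow several tools. The actor moves along the REINFORCE direction [16] and keeps only successful probes, in the spirit of reward-weighted regression [17]. The critic uses the matrix exponentiated gradient update [18]. A variable metric paired with a bounded trace potential gives horizon-free bounds for inverse optimization in [19]. The weighted copies of a supervised learner used for Theorem 3 come from Auer and Long [14]. To our knowledge, the two sharp rates and the construction behind the lower bounds are new.

### B. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We allow $d=\infty$, in which case $\mathbb R^d$ means $\ell_2$. The first unit vector of $\mathbb R^q$ is $\mathbf e$. For symmetric $G$, the matrix $G_+$ is obtained by replacing the negative eigenvalues of $G$ with zero. We use the Golden–Thompson inequality [20], which states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices $X,Y$. The symbol $\mathbb E_k$ denotes expectation given everything determined before the $k$-th input is drawn. Constants $C$ may change from line to line.

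## II. Feedback Linearization

Consider a smooth plant $\dot x=f(x)+g(x)u$ with $q$ inputs, $q$ outputs and a well-defined vector relative degree $\gamma$ [21]. Its outputs satisfy
$$y^{(\gamma)}=b_p(x)+A_p(x)u,$$
where the decoupling matrix $A_p(x)$ is invertible. The linearizing controller is $u_p(x,v)=A_p(x)^{-1}(v-b_p(x))$.

### A. Exact tracking

Let $e$ collect the errors between the outputs and a reference $y_d$, together with their derivatives of order less than $\gamma$. Let $(A,B)$ describe the associated chains of integrators, so that $B^TB=I$. Choose $K$ with $A+BK$ Hurwitz and put $v=y_d^{(\gamma)}+Ke$. Then
$$\dot e=(A+BK)e+BA_p(x)\big(u-u_p(x,v)\big).\tag{1}$$

### B. Sampling and the reward

Suppose the input is held for $\Delta t$ seconds, and let $\bar A=I+\Delta t(A+BK)$. The signal used for learning in [1] is $\frac12|\varrho_k|^2$, where
$$\varrho_k=\frac{e_{k+1}-\bar Ae_k}{\Delta t}.\tag{2}$$
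By (1), $\varrho_k=BA_p(x_k)(u-u_p)+O(\Delta t)$ on compact sets. Suppose the singular values of $A_p$ lie in $[\underline a,\kappa\underline a]$. Then, up to the sampling error, $r_k=|\varrho_k|/\underline a$ lies between $|u-u_p|$ and $\kappa|u-u_p|$. This is the only property of the reward that we use. In particular, we do not need the sampled plant to be affine in the input.

## III. Adaptive Control

From here on, $u_k\in\mathbb R^q$ is the learned correction added to a smooth nominal controller $u_m$. Let $\Pi$ be a known class of maps from *contexts* $z$, such as the pairs $(x,v)$, to $\mathbb R^q$. The ideal correction is an unknown $\pi^*\in\Pi$. We allow partial maps, with the understanding that the plant only visits the domain of $\pi^*$.

At step $k=1,\dots,T$, the controller sees $z_k$, chooses $u_k$, possibly at random, and receives a number $r_k\ge0$. We put $u_k^*=\pi^*(z_k)$.

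**Assumption 1.** For a known $\kappa>1$,
$$|u_k-u_k^*|-\delta_k\ \le\ r_k\ \le\ \kappa\big(|u_k-u_k^*|+\delta_k\big).$$
The disturbance level $\delta_k\ge0$ is determined before $u_k$ is drawn and is unknown to the controller.

The plant may generate $z_k$ from $\pi^*$ and the past in any way, and may choose $r_k$ after seeing $u_k$. The total error and its minimax value are
$$J_T=\sum_{k\le T}|u_k-u_k^*|^2,\qquad \mathcal V(\Pi,T)=\inf_{\text{laws}}\ \sup_{\text{plants with }\delta_k\equiv0}\ \mathbb E\,J_T .$$

Our first class is the linear parameterization of [1], denoted $\Pi_d$. Its contexts are regressors $\Phi\in\mathbb R^{q\times d}$ with $\|\Phi\|\le1$, and $u_k^*=\Phi_k\theta^*$ with $|\theta^*|\le1$. Other bounds reduce to these by a change of units.

### A. Idealized behavior

If the decoupling matrix were known, the vector $\varrho_k$ would supply a measurement $\tilde u_k$ of $u_k^*$. We could then apply the gradient law $\theta_{k+1}=\theta_k+\Phi_k^T(\tilde u_k-\Phi_k\theta_k)$, starting from $\theta_1=0$. Expanding the square gives
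$$|\theta_{k+1}-\theta^*|^2\le|\theta_k-\theta^*|^2-|\Phi_k\theta_k-u_k^*|^2+|\tilde u_k-u_k^*|^2 .$$
Summing yields the classical inequality
$$\sum_k|\Phi_k\theta_k-u_k^*|^2\le1+\sum_k|\tilde u_k-u_k^*|^2.\tag{3}$$
With exact measurements the total error is at most $1$, and the first step alone can cost that much. This is our benchmark.

### B. Sampled-data parameter updates from rewards

A reward reveals the size of an error. Finding its direction takes a probe of comparable size, and the probe must be chosen before the reward arrives. We therefore pair an *actor* $\theta_k$ with a *critic* $G_k\succeq0$, which predicts the size of the actor's error at the current regressor.

Let $N=\min(d,qT)$ be finite, and fix a tuning parameter $\beta\ge1$. Let $m$ be the least integer with $2^m\ge16\kappa^2\sqrt\beta\,e^{(\beta+4)/2}$, and put
$$h=11\,\beta\,m\,4^m(32\kappa)^q .$$
Start from $\theta_1=0$ and $G_1=(\ln N)I$. At step $k$, compute
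$$H_k=hI+G_k,\qquad s_k^2=4\operatorname{tr}\big(\Phi_ke^{-G_k}\Phi_k^T\big),\qquad \rho_k=\frac{s_k}{4\kappa\sqrt\beta},\qquad \tau_k=e^{(\beta+4)/2}s_k .$$
If $\Phi_k=0$, apply $u_k=0$ and change nothing. Otherwise apply
$$u_k=\Phi_k\theta_k+w_k .$$
For each $j=1,\dots,m$, with probability $4^{-j}/m$ the probe $w_k$ is drawn uniformly from the centered ball of radius $2^j\rho_k$. With the remaining probability, $w_k=0$. An update is made in three cases.

- **Hit.** If $w_k\ne0$ and $r_k\le|w_k|/4$, let $\theta_{k+1}$ be the projection of $\theta_k+hH_k^{-1}\Phi_k^Tw_k$ onto the unit ball, in the norm defined by $H_k$.
- **Quiet step.** If $w_k=0$ and $r_k\le\kappa\rho_k$, set $G_{k+1}=G_k+\Phi_k^T\Phi_k$.
- **Alarm.** If $w_k=0$ and $r_k\ge\kappa\tau_k$, set $G_{k+1}=\big(G_k-(\beta+4)\Phi_k^T\Phi_k\big)_+$.

Everything else is left unchanged. For finite $d$, a step requires an eigendecomposition and a projection onto a ball. No estimate of the decoupling matrix is formed.

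### C. Convergence analysis

Let $\phi_k=\theta_k-\theta^*$. Our Lyapunov function is
$$\Psi_k=\phi_k^TH_k\phi_k+4+4\operatorname{tr}\big(e^{-G_k}-I/N\big).\tag{4}$$

**Lemma 1.** *Let Assumption 1 hold for the class $\Pi_d$. Then $\Psi_k\ge0$, $\Psi_1\le\ln N+h+4$, and*
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\beta\,\mathbb E_k|u_k-u_k^*|^2+5h\,\delta_k^2 .$$

**Theorem 1.** *Let Assumption 1 hold for the class $\Pi_d$. There is a constant $C$, depending only on $q$ and $\kappa$, such that for every $\beta\ge1$ the law above satisfies*
$$\mathbb E\,J_T\le\frac{\ln N}{\beta}+C\beta^2e^{\beta}\Big(1+\mathbb E\sum_{k\le T}\delta_k^2\Big).\tag{5}$$
*This includes $T=\infty$ when $d$ is finite, and $d=\infty$ when $T$ is finite.*

The first term pays for errors that surprise the critic by a factor of about $e^\beta$. The second pays for probing the errors that do not. Balancing the two gives $\beta\approx\ln\ln N$. The next theorem shows that this trade-off belongs to the problem and not only to our law.

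**Theorem 2.** *For all fixed $q\ge1$ and $\kappa>1$, as $N=\min(d,qT)\to\infty$,*
$$\mathcal V(\Pi_d,T)=(1+o(1))\,\frac{\ln N}{\ln\ln N}.\tag{6}$$
*In particular, $\mathcal V(\Pi_\infty,\infty)=\infty$. Moreover, the lower bound $(\frac12-o(1))\ln N/\ln\ln N$ holds for each of the following input-affine models:*

*(a) $r_k=\alpha_k|u_k-u_k^*|$, with i.i.d. gains $\alpha_k\in[1,\kappa]$;*

*(b) the controller observes the whole vector $A_k(u_k-u_k^*)$, where the $A_k$ are unobserved i.i.d. matrices with singular values in $[1,\kappa]$.*

The distributions in (a) and (b) are given in the proof. By (a), a gain uncertainty of one percent already makes the price of reward feedback unbounded. By (b), the same order is the price of an unknown, varying control direction, even for laws that measure the full error vector.

**Remark 1.** The constant in (5) is exponential in $q$. Under Assumption 1 this cannot be avoided when $\kappa>3$. Take $\Phi_k=I_q$ and $\theta^*$ uniform in the unit ball. The answer $r_k=1+|u_k|$ is admissible whenever $|u_k-\theta^*|\ge\zeta:=2/(\kappa-1)$, and it carries no information. By a union bound, with probability at least $1/2$ the first $\lfloor\zeta^{-q}/2\rfloor$ inputs all miss $\theta^*$ by at least $\zeta$.

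We now return to tracking. Suppose Assumption 1 holds with $r_k=|\varrho_k|/\underline a$, $\delta_k=0$ and $d<\infty$. Theorem 1 then makes $\varrho_k$ square summable almost surely. By (2), $e_k\to0$ almost surely whenever $\bar A$ is Schur stable. Sampling and approximation errors are covered by the disturbance term, as follows. Let $V(e)=e^TPe$, where $(A+BK)^TP+P(A+BK)=-I$.

**Assumption 2.** The reference and its derivatives through order $\gamma+1$ are bounded. There is a compact set that contains $(x(t),v(t))$ for as long as $V(e(t))\le V(e_1)+2$. On this set, the singular values of $A_p$ lie in $[\underline a,\kappa\underline a]$, $\|\Phi(x,v)\|\le1$, and $|u_p-u_m-\Phi\theta^*|\le\varepsilon$ for some $|\theta^*|\le1$.

The compact set expresses stability of the internal dynamics. The tracking error is not assumed to stay bounded.

**Corollary 1.** *Let Assumption 2 hold, and use $\beta=1$ and $r_k=|\varrho_k|/\underline a$. There are constants $C$ and $\Delta t_0>0$, independent of $d$, $T$, $\varepsilon$ and the features, with the following property. Suppose that $\Delta t\le\Delta t_0$, $\lambda\in(0,1)$ and*
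$$\mathcal E:=\frac{C\Delta t}{\lambda}\Big(1+\ln N+T(\Delta t+\varepsilon)^2\Big)\le1 .$$
*Then, with probability at least $1-\lambda$,*
$$V(e_{k+1})+\frac{\Delta t}2\sum_{j\le k}|e_j|^2\le V(e_1)+\mathcal E\qquad\text{for all }k\le T .$$

### D. General function approximators

Inequality (3) makes sense for any class. A *supervised rule* maps a finite list of labeled contexts $(z_i,\tilde u_i)$ and a new context to a prediction. We call $\Pi$ *$(S,\Gamma)$-learnable*, with $S>0$ and $\Gamma\ge1$, if some deterministic supervised rule satisfies
$$\sum_i|\hat u_i-\pi(z_i)|^2\le S+\Gamma\sum_i|\tilde u_i-\pi(z_i)|^2\tag{7}$$
for every $\pi\in\Pi$ and every list with contexts in the domain of $\pi$. Here $\hat u_i$ is the prediction at $z_i$ from the first $i-1$ entries. By (3), $\Pi_d$ is $(1,1)$-learnable.

**Theorem 3.** *There are constants $C$ and $T_0$, depending only on $q$, $\kappa$ and $\Gamma$, such that every $(S,\Gamma)$-learnable class satisfies*
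$$\mathcal V(\Pi,T)\le C\,S\,\frac{\ln T}{\ln\ln\ln T}\qquad\text{for all }T\ge T_0 .$$

No linearity, convexity or smoothness is required. The proof uses the supervised rule as a black box. It runs many copies of the rule and is not computationally efficient.

The triple logarithm cannot be improved. Let $\Pi_{\rm db}$ be the following class of linear laws with a dead band. A context is a pair $(v,\epsilon)$, where $v\in\ell_2$ is a unit vector and $\epsilon>0$. For $|\theta|\le1$, put
$$\pi_\theta(v,\epsilon)=\begin{cases}\langle v,\theta\rangle\,\mathbf e&\text{if }|\langle v,\theta\rangle|\ge\epsilon,\\ 0&\text{if }|\langle v,\theta\rangle|\le\epsilon/2 .\end{cases}$$
Contexts between the two thresholds are outside the domain, which is a margin condition.

**Lemma 2.** *The class $\Pi_{\rm db}$ is $(4,36)$-learnable.*

**Theorem 4.** *For all fixed $q\ge1$ and $\kappa>1$, as $T\to\infty$,*
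$$\mathcal V(\Pi_{\rm db},T)\ge(1-o(1))\frac{\ln T}{\ln\ln\ln T}.$$
*The same bound holds for the input-affine models (a) and (b) of Theorem 2.*

## IV. Example

Consider the double pendulum of [1], with unit masses and lengths and with the generalized forces as inputs. It has no internal dynamics. Its decoupling matrix is the inverse of
$$\begin{pmatrix}2&\cos(x_1-x_2)\\ \cos(x_1-x_2)&1\end{pmatrix},$$
whose eigenvalues lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. We may therefore take $\kappa=7$.

With $n$ normalized radial basis functions, a correction that is affine in $v$ has $d=6n$ parameters. At a fixed parameter norm, the size of the basis enters Corollary 1 only through $\ln N\le\ln d$. This is about $7.3$ for $n=250$ and $15.6$ for $n=10^6$. For a Gaussian kernel, where $d=\infty$, it is replaced by $\ln(2T)$. Our additive constants are far larger than these numbers, so the example illustrates scaling and is not a practical tuning. We report no simulations.

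## V. Conclusion

This paper determined the price of replacing the error vector of adaptive control by a scalar reward. It is asymptotic to $\ln N/\ln\ln N$ for linear parameterizations, and of order $\ln T/\ln\ln\ln T$ in the worst case over robustly learnable classes. Reward-driven adaptation can therefore use very large function approximators, as proposed in [1], but it cannot be entirely dimension-free. For input-affine plants, our bounds place the leading constant in (6) between $1/2$ and $1$, and its exact value remains open.

## Appendix

Appendix A treats the two kinds of update, and Appendix B proves Lemma 1 and Theorem 1. Appendix C gives one construction for all the lower bounds. Appendices D, E and F prove Corollary 1, Theorem 3 and Lemma 2.

### A. Auxiliary Lemmas

Let $\mathcal U_k$ be the span of the rows of $\Phi_1,\dots,\Phi_k$, which has dimension at most $N$. Both $G_k$ and $G_{k+1}$ leave $\mathcal U_k$ invariant and equal $(\ln N)I$ on its orthogonal complement. Hence the operator in the trace in (4) has rank at most $N$ and eigenvalues at least $-1/N$. Since $G_k\succeq0$, it follows that $\Psi_k\ge0$. Traces below are taken on $\mathcal U_k$, so the arguments also cover $d=\infty$.

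We drop the index $k$. Write $a=-\Phi\phi$, so that $u-u^*=w-a$, and let $\Delta\Psi$ be the change in $\Psi$.

**Lemma 3.** *For any real $c$, replacing $G$ by $(G+c\Phi^T\Phi)_+$ gives $\Delta\Psi\le c|a|^2+(e^{-c}-1)s^2$.*

*Proof.* Put $X=\Phi^T\Phi$, so that $0\preceq X\preceq I$. By convexity, $e^{-cX}\preceq I+(e^{-c}-1)X$. The Golden–Thompson inequality gives
$$4\operatorname{tr}e^{-G-cX}\le4\operatorname{tr}e^{-G}+(e^{-c}-1)s^2 .$$
The quadratic term of $\Psi$ changes by $c|a|^2$. Next let $-\nu_i$ be the negative eigenvalues of $G+cX$. Replacing them by zero raises the quadratic term by at most $|\phi|^2\sum\nu_i\le4\sum\nu_i$. It lowers the trace term by $4\sum(e^{\nu_i}-1)$, which is at least as large. ∎

**Lemma 4.** *The actor update gives $\Delta\Psi\le h\big(|w-a|^2-|a|^2\big)$.*

*Proof.* Before the projection, the quadratic term changes by
$$2h\,w^T\Phi\phi+h^2w^T\Phi H^{-1}\Phi^Tw\le-2h\,w^Ta+h|w|^2,$$
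because $H\succeq hI$. The projection does not increase the $H$-distance to $\theta^*$. ∎

### B. Proofs of Lemma 1 and Theorem 1

The bound on $\Psi_1$ is immediate, and steps with $\Phi=0$ cost nothing. Suppose $\Phi\ne0$, so that $s>0$.

*Effect of each update.* On a hit, $|w-a|\le\delta+\frac14(|a|+|w-a|)$. Thus $|w-a|\le(|a|+4\delta)/3$, and Lemma 4 gives $\Delta\Psi\le4h\delta^2-\frac34h|a|^2$.

On a quiet step, $|a|\le s/4+\delta$. Lemma 3 with $c=1$ gives
$$\Delta\Psi\le\tfrac18s^2+2\delta^2-(1-e^{-1})s^2\le2\delta^2-\tfrac12s^2 .$$

On an alarm, $\tau\le|a|+\delta$. Lemma 3 with $c=-(\beta+4)$ gives
$$\Delta\Psi\le\tau^2-(\beta+4)|a|^2\le2\delta^2-(\beta+2)|a|^2 .$$

In all cases, therefore, $\Delta\Psi\le4h\delta^2-D$, where
$$D=\tfrac34h|a|^2\,\mathbf 1_{\rm hit}+\tfrac12s^2\,\mathbf 1_{\rm quiet}+(\beta+2)|a|^2\,\mathbf 1_{\rm alarm}\ge0 .$$

*Comparison with the cost.* The probe satisfies $\mathbb E_kw=0$ and $\mathbb E_k|w|^2\le\rho^2$, and it is nonzero with probability at most $1/(3m)$. In particular, $\mathbb E_k|u-u^*|^2\le|a|^2+\rho^2$. It remains to show that
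$$\beta(|a|^2+\rho^2)\le\mathbb E_kD+h\delta^2.\tag{8}$$

*Case 1: $|a|+\delta\le\rho$.* If $w=0$, the step is quiet. Hence $\mathbb E_kD\ge s^2/3$, while the left side of (8) is at most $2\beta\rho^2\le s^2/8$.

*Case 2: $|a|+\delta>\rho$ and $|a|<16\kappa\delta$.* Then $\rho\le17\kappa\delta$, so the left side is at most $545\beta\kappa^2\delta^2\le h\delta^2$.

In the remaining cases, $\delta\le|a|/(16\kappa)$ and $|a|>\rho/2$.

*Case 3: $|a|\ge2\kappa\tau$.* If $w=0$, then $r\ge|a|/2\ge\kappa\tau$ and the step is an alarm. Since $m\ge(\beta+4)/2$,
$$\mathbb E_kD\ge\Big(1-\frac1{3m}\Big)(\beta+2)|a|^2\ge(\beta+1)|a|^2 .$$
This gives (8), because $\beta\rho^2\le s^2\le|a|^2$.

*Case 4: $|a|<2\kappa\tau$.* The choice of $m$ gives $2\kappa\tau\le2^{m-1}\rho$. Choose $j\in\{1,\dots,m\}$ with $2^{j-2}\rho\le|a|\le2^{j-1}\rho$. If $|w-a|\le|a|/(8\kappa)$, then every admissible reward satisfies
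$$r\le\tfrac3{16}|a|\le\tfrac14\cdot\tfrac78|a|\le\tfrac14|w|,$$
so the step is a hit. These values of $w$ fill at least a fraction $(32\kappa)^{-q}$ of the ball of radius $2^j\rho$. Therefore
$$\mathbb E_kD\ge\frac34h\,|a|^2\,\frac{4^{-j}}{m(32\kappa)^q}\ge\frac{33}{64}\beta\,4^m\rho^2\ge\beta(4^{m-1}+1)\rho^2\ge\beta(|a|^2+\rho^2).$$

This proves Lemma 1. Summing over $k$ and using $\Psi\ge0$ gives
$$\beta\,\mathbb EJ_T\le\ln N+h+4+5h\,\mathbb E\sum_{k\le T}\delta_k^2 .$$
Finally, $4^m\le1024\kappa^4\beta e^{\beta+4}$ and $m\le C\beta$. Thus $h/\beta\le C\beta^2e^\beta$, and (5) follows. ∎

### C. Proofs of Theorems 2 and 4

For the upper bound in (6), take $\beta=\ln\ln N-4\ln\ln\ln N$ in (5). The second term is then $O(\ln N/(\ln\ln N)^2)$.

For the lower bounds, the plant repeatedly merges many small unknown components of $\theta^*$ into fewer large ones. It conceals each merged component among contexts whose ideal input is zero.

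*Parameters.* Fix $0<c<1/5$ with $c\le(\kappa-1)/(\kappa+1)$. Let $L$ be a large integer and put $M=1+\lceil L/c^3\rceil$. Let $p$ be the least power of two with $p\ge1+M\ln(L/c)$, so that $(1-1/M)^{p-1}\le c/L$. We use a matrix $Q\in\{\pm1\}^{p\times b}$ with rows $Q_l$.

- For $\Pi_d$, take $b=p$ and let $Q$ be a Hadamard matrix.
- For $\Pi_{\rm db}$, take $b=\lceil16\ln p\rceil$ and require $|\langle Q_l,Q_{l'}\rangle|\le b/2$ for $l\ne l'$. Such a matrix exists, since by Hoeffding's inequality a random one fails with probability at most $p(p-1)e^{-b/8}<1$.

For large $L$ we have $b\ge2/c$. Put $\epsilon_j=b^{(j-L-1)/2}$, and draw $\theta^*$ uniformly from $\{\pm\epsilon_0\}^{b^{L+1}}$, padded with zeros. Then $|\theta^*|=1$.

We bound the expected cost under this random choice. By conditioning on its random seed, we may assume that the controller is deterministic. Averaging then gives, for each randomized controller, a fixed $\theta^*$ with at least the same cost.

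*The plant.* After stage $j$, the plant holds a list of orthonormal *hidden* vectors $v$, each with $\langle v,\theta^*\rangle=\pm\epsilon_j$. At stage $0$ these are the first $b^{L+1}$ coordinate vectors. In stage $j=1,\dots,L$, it splits the previous list into blocks of size $b$, discards the remainder, and treats the blocks in turn.

Consider a block $v_1,\dots,v_b$ with $\langle v_i,\theta^*\rangle=\sigma_i\epsilon_{j-1}$. The plant draws a fresh uniform sign $\sigma$ and an independent geometric variable $I\ge1$ with success probability $1/M$. It puts $I'=\min(I,p)$ and
$$t_i=\sigma\,\sigma_i\,Q_{I'i},\qquad v'_l=b^{-1/2}\sum_iQ_{li}\,t_i\,v_i .$$
The $v_l'$ are unit vectors, and
$$\langle v_l',\theta^*\rangle=\sigma\,\epsilon_j\,\langle Q_l,Q_{I'}\rangle/b .$$
For $l=1,\dots,\min(I,p-1)$, the plant presents the regressor $\mathbf e\,(v_l')^T$, or the context $(v_l',\epsilon_j)$ in the case of $\Pi_{\rm db}$. A step with $l<I$ is a *decoy* and has $u_k^*=0$. A step with $l=I$ is *live* and has $u_k^*=\sigma\epsilon_j\mathbf e$.

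At a live step with $|u_k|\le c\epsilon_j$, the plant answers $r_k=(1+c)\epsilon_j$ and adds $v_I'$ to the new hidden list. This answer is admissible for both values of $\sigma$, because $1+c\le\kappa(1-c)$. At every other step it answers $r_k=|u_k-u_k^*|$. A live step that adds no hidden vector is called *exposed*. Vectors from different blocks are orthogonal, so the new list is orthonormal.

*What the controller knows.* Let the *record* consist of all contexts, inputs and answers so far, the vectors $t$ of the blocks opened so far, and the types of the completed steps. We claim that, given the record, the signs of the unused hidden vectors are independent and uniform.

This is true at the start. Suppose it is true when a block is opened. For each value of $(I,\sigma)$, the vector $t$ is uniform. Hence $t$, $I$, $\sigma$ and the other unused signs are independent. The answer to a decoy depends only on $u_k$. At a live step, the decision to keep $v_I'$ does not depend on $\sigma$, and if it is kept then neither does the answer. Otherwise $\sigma$ is never used again. This proves the claim.

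The same independence, together with the memoryless property of $I$, shows that
$$\text{each step is live with probability }1/M\text{, given the record and }u_k.\tag{9}$$

*Cost.* Let $E_j$ be $\epsilon_j^2$ times the length of the hidden list after stage $j$. Since $b\epsilon_{j-1}^2=\epsilon_j^2$, we have $1=E_0\ge E_1\ge\dots\ge E_L$. Each live step that is not exposed costs at least $(1-c)^2\epsilon_j^2$. Thus
$$J_T\ge(1-c)^2L\,E_L.\tag{10}$$

Suppose that $\mathbb EJ_T\le L$. The quantity $E_j$ decreases for three reasons. Discarded remainders remove at most $\sum_{j\le L}\epsilon_j^2\le2/b\le c$. Blocks with $I\ge p$ remove at most $L\cdot c/L=c$ in expectation. Finally, write $\epsilon(k)$ for the value of $\epsilon_j$ at step $k$. By (9), exposed steps remove in expectation
$$\mathbb E\sum_{k\text{ live}}\epsilon(k)^2\mathbf 1_{|u_k|>c\epsilon(k)}=\frac1{M-1}\,\mathbb E\sum_{k\text{ decoy}}\epsilon(k)^2\mathbf 1_{|u_k|>c\epsilon(k)}\le\frac{\mathbb EJ_T}{c^2(M-1)}\le c.\tag{11}$$
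Hence $\mathbb EE_L\ge1-3c$, and (10) gives
$$\mathbb EJ_T\ge(1-5c)L.\tag{12}$$
This also holds trivially if $\mathbb EJ_T>L$.

*Size of the construction.* It uses $b^{L+1}$ coordinates and at most $p\,b^{L+1}$ steps. Any remaining steps are filled with contexts whose ideal input is zero. For fixed $c$, we have $\ln p=(1+o(1))\ln L$.

For $\Pi_d$, it suffices that $p^{L+2}\le N/q$. This allows $L=(1-o(1))\ln N/\ln\ln N$. For $\Pi_{\rm db}$, it suffices that $p\,b^{L+1}\le T$, where $\ln b=(1+o(1))\ln\ln L$. This allows $L=(1-o(1))\ln T/\ln\ln\ln T$. Letting $c\to0$ proves the main assertions of both theorems.

*Model (a).* Let $\ln\alpha_k$ be i.i.d. uniform on $[0,\ln\kappa]$, and take $M=\lceil2L^2/c^4\rceil$. The plant now always answers $r_k=\alpha_k|u_k-u_k^*|$. At a live step, it keeps $v_I'$ hidden if $|u_k|\le c\epsilon_j$ and the observed $r_k$ is possible under both values of $\sigma$. On this event, $\ln r_k$ has density $1/\ln\kappa$ under both signs. So $\sigma$ remains uniform, and the claim, (9) and (10) continue to hold.

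Put $x=|u_k|/\epsilon_j$. If $x\le c$, a live step is exposed with probability at most
$$\frac1{\ln\kappa}\ln\frac{1+x}{1-x}\le\frac xc .$$
Here we used the convexity of $\ln\frac{1+x}{1-x}$ on $[0,1)$ and the bound $\ln\frac{1+c}{1-c}\le\ln\kappa$. The bound $x/c$ is trivial for $x>c$.

Suppose again that $\mathbb EJ_T\le L$. Summing over the steps of the construction, (9) gives $\mathbb E\sum_k\epsilon(k)^2\le ML$ and $\mathbb E\sum_k|u_k|^2\le2L$. By the Cauchy–Schwarz inequality, (11) is replaced by
$$\frac1{cM}\,\mathbb E\sum_k\epsilon(k)|u_k|\le\frac{\sqrt2\,L}{c\sqrt M}\le c .$$
Thus (12) holds, now with $\ln p=(2+o(1))\ln L$. This halves the admissible $L$ for $\Pi_d$ and leaves its leading term unchanged for $\Pi_{\rm db}$.

*Model (b).* Take $A_k=\alpha_kO_k$, with independent Haar-distributed orthogonal matrices $O_k$. The observed vector is the reward of model (a) times an independent uniform direction. A controller for (a) can simulate this observation, so the same bounds apply. ∎

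### D. Proof of Corollary 1

Since $G_k\succeq0$, we have $s_k^2\le4q$. The applied inputs are therefore bounded on the compact set of Assumption 2, independently of $d$ and of the features.

Let $k^*$ be the first index with $V(e_k)>V(e_1)+1$. For $k<k^*$, the derivative $\dot e$ is bounded on the $k$-th sampling interval for as long as $V\le V(e_1)+2$. For small $\Delta t$, this level is not reached during the interval. On that interval $\dot e$ is uniformly Lipschitz in time, so (1) gives
$$\varrho_k=BA_p(x_k)(u_m+u_k-u_p)+O(\Delta t).$$
Thus Assumption 1 holds for $k<k^*$ with $\delta_k=\varepsilon+C\Delta t$. Apply Theorem 1 to the process in which $\Phi_k$, $r_k$ and $\delta_k$ are set to zero from $k^*$ on. This gives
$$\mathbb E\sum_{k\le T,\ k<k^*}|\varrho_k|^2\le C\big(1+\ln N+T(\Delta t+\varepsilon)^2\big).$$
By (2) and Young's inequality, for small $\Delta t$,
$$V(e_{k+1})\le V(e_k)-\tfrac12\Delta t|e_k|^2+C\Delta t|\varrho_k|^2 .$$
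By Markov's inequality, with probability at least $1-\lambda$ the last terms sum to at most $\mathcal E$ over $k\le T$, $k<k^*$. On this event $k^*>T+1$, because $\mathcal E\le1$. Summing the inequality gives the claim. ∎

### E. Proof of Theorem 3

By a change of units, assume $S=1$. Put $\eta=(2\Gamma)^{-1/2}$. A *copy* of the supervised rule is specified by its list of labeled contexts, and its *loss* is the left side of (7) with $\pi=\pi^*$. Call a copy *faithful* if every entry satisfies
$$|\tilde u_i-\pi^*(z_i)|\le\eta\,|\hat u_i-\pi^*(z_i)| .$$
By (7), a faithful copy has loss at most $2$. Appending an exact label preserves faithfulness, so its next prediction also has squared error at most $2$.

Let $m=\lfloor\frac13\log_2\ln\ln T\rfloor$, $M=2^m$ and $Z=e^{M^2}$. Choose $T_0$ so that $m\ge1$ and $Z\ge2\kappa/\eta$. Let $s_{\min}$ be the largest power of two not exceeding $T^{-1/2}$.

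*The law.* The actor is one copy, with prediction $\mu_k$ at $z_k$. For each power of two $\epsilon\in[s_{\min}/M,1]$, the critic keeps a population of weighted copies. All lists are initially empty, and each population starts with one copy of weight $1$. The *offset* $o$ of a copy is its prediction at $z_k$ minus $\mu_k$.

A power of two $\rho\in[s_{\min},1]$ is *active* if, in one of the populations $\epsilon\in\{\rho,\rho/2,\dots,\rho/M\}$, the copies with $|o|\ge\rho$ carry at least a fraction $1/Z$ of the weight. Let $s$ be the largest active value, or $s_{\min}$ if there is none. Apply $u_k=\mu_k+w$. With probability $Z^{-2}$, the probe $w$ is uniform in the ball of radius $8\kappa s$. Otherwise $w=0$.

If $w\ne0$ and $r_k\le\eta|w|/2$, the step is a *hit*, and $(z_k,u_k)$ is appended to the actor's list.

If $w=0$, each copy in each population $\epsilon$ is treated as follows. Here $\mathcal Y$ is a fixed finite $\eta/(2\kappa)$-net of the unit ball of $\mathbb R^q$.

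1. If $|o|\ge\max(\epsilon,2r_k/\eta)$, append $(z_k,u_k)$ to its list and halve its weight.
2. If $r_k\ge\epsilon$ and $|o|\le r_k/(2\kappa)$, replace it by one copy for each $y\in\mathcal Y$, with $(z_k,u_k+r_ky)$ appended. Each receives the old weight times $e^{-r_k^2/\epsilon^2}/|\mathcal Y|$.

The two conditions are mutually exclusive, and all other copies are unchanged.

*Two budgets.* Put $a=a_k=u_k^*-\mu_k$. On a hit, $|w-a|\le\frac\eta2(|a|+|w-a|)$, so $|w-a|\le\eta|a|$. The actor is therefore faithful, which gives
$$|a_k|^2\le2,\qquad\sum_{k\text{ hit}}|a_k|^2\le2.\tag{13}$$

When $w=0$, we have $r_k/\kappa\le|a|\le r_k$. Under rule 1, the copy errs by $|o-a|\ge|o|/2\ge\epsilon/2$, while its label errs by $|a|\le\eta|o|/2$. Under rule 2, the copy errs by at least $r_k/(2\kappa)$, and one of the new labels errs by at most $\eta r_k/(2\kappa)$. In both cases a faithful copy has a faithful successor.

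Along this line of successors, $\epsilon^2\ln(1/\text{weight})$ increases by $\epsilon^2\ln2$ under rule 1 and by at most $(1+\ln|\mathcal Y|)r_k^2$ under rule 2. Each increase is at most $C$ times the increase in loss. The total weight $W_\epsilon$ of a population, which never increases, therefore satisfies $\epsilon^2\ln(1/W_\epsilon)\le C$ at all times.

Let $D_k\ge0$ be the increase of $\sum_\epsilon\epsilon^2\ln(1/W_\epsilon)$ at step $k$. There are $O(\ln T)$ populations, so
$$\sum_kD_k\le C\ln T.\tag{14}$$

*Charging the cost.* The expected cost of step $k$ is at most
$$c_k:=|a|^2+64\kappa^2s^2/Z^2,$$
and $w=0$ with probability at least $1/2$.

*Case 1: $|a|\ge4\kappa s$.* Suppose $w=0$, and let $\rho$ be the power of two in $(r_k/4\kappa,\ r_k/2\kappa]$. Then $s<\rho\le|a|/2<1$, so $\rho$ is not active. In each of the $m+1$ populations $\epsilon\in[\rho/M,\rho]$, rule 2 applies to all but a fraction $1/Z$ of the weight. The total weight is multiplied by at most
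$$Z^{-1}+e^{-r_k^2/\epsilon^2}\le2e^{-\rho^2/\epsilon^2},$$
because $\rho^2/\epsilon^2\le M^2=\ln Z$. Each of these populations contributes at least $(1-\ln2)\rho^2$ to $D_k$. Since $\rho>|a|/(4\kappa)$ and $c_k\le5|a|^2$, we obtain $c_k\le(C/m)\,\mathbb E_kD_k$.

*Case 2: $|a|\le s/Z$.* Here $c_k\le Cs^2/Z^2$. If no value is active, then $c_k\le C/T$. Otherwise $s$ is active. When $w=0$ we have $2r_k/\eta\le s$, so rule 1 applies to at least a fraction $1/Z$ of the weight of some population with $s/M\le\epsilon\le s$. Thus $D_k\ge s^2/(2ZM^2)$. Since $mM^2\le Z$, again $c_k\le(C/m)\,\mathbb E_kD_k$.

*Case 3: $s/Z<|a|<4\kappa s$.* Here $c_k\le C|a|^2$. Every $w$ with $|w-a|\le\eta|a|/(4\kappa)$ lies in the probing ball and produces a hit. A hit therefore has probability at least $Z^{-2}\big(\eta/(32\kappa^2Z)\big)^q$. Hence $c_k\le CZ^{q+2}\,\mathbb E_k\big[|a|^2\mathbf 1_{\rm hit}\big]$.

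Summing the three cases and using (13) and (14),
$$\mathbb EJ_T\le C\Big(\frac{\ln T}m+1+Z^{q+2}\Big).$$
Finally, $m$ is of order $\ln\ln\ln T$, and $Z\le\exp\big((\ln\ln T)^{2/3}\big)=(\ln T)^{o(1)}$. ∎

### F. Proof of Lemma 2

For a context $(v,\epsilon)$, let $\chi$ be the continuous function that vanishes on $[-\epsilon/2,\epsilon/2]$, is the identity outside $(-\epsilon,\epsilon)$, and is affine on the two remaining intervals. It is $2$-Lipschitz.

The rule keeps a vector $\theta$, initially zero. Put $p=\langle v,\theta\rangle$ and $p^*=\langle v,\theta^*\rangle$. The rule predicts $\chi(p)\mathbf e$, so its error is $E=|\chi(p)-\chi(p^*)|\le2|p-p^*|$.

Let $y$ be the first entry of the label, and put $\nu=|y-\chi(p^*)|$, which is at most the label error. If $|y|\ge\epsilon/2$, set $\tilde p=y$. Otherwise let $\tilde p$ be the projection of $p$ onto $[-\epsilon/2,\epsilon/2]$. The rule replaces $\theta$ by $\theta+(\tilde p-p)v$, which changes $|\theta-\theta^*|^2$ by
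$$\Delta=(\tilde p-p^*)^2-(p-p^*)^2 .$$

If $|y|<\epsilon/2$ and $|p^*|\le\epsilon/2$, the projection property gives $\Delta\le-(p-\tilde p)^2\le-E^2/4$, since $\chi(\tilde p)=\chi(p^*)=0$. In the other three cases $|\tilde p-p^*|\le3\nu$:

- If $|y|\ge\epsilon/2$ and $|p^*|\ge\epsilon$, then $|\tilde p-p^*|=\nu$.
- If $|y|\ge\epsilon/2$ and $|p^*|\le\epsilon/2$, then $|\tilde p-p^*|\le2|y|=2\nu$.
- If $|y|<\epsilon/2$ and $|p^*|\ge\epsilon$, then $\nu\ge\epsilon/2$ and $|\tilde p-p^*|\le\nu+\epsilon\le3\nu$.

So $\Delta\le9\nu^2-E^2/4$ at every step. Summing gives $\sum E^2\le4+36\sum\nu^2$. ∎
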